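# A Direct Proof of the Mean Squared Error Formula for Double-Kernel Local Linear Quantile Regression

Claude

*Autonomous unpublished manuscript*

Yu and Jones (1998) expanded the mean squared error (MSE) of the quantile estimator that inverts a double-kernel local linear distribution function estimator. In this article we prove their expansion directly, under explicit versions of their conditions. At an interior point the negative weights are negligible, so the quantile estimator lies below $t$ essentially when one sum of independent bounded variables exceeds $p$. Integrating the Berry–Esseen inequality over $t$ then gives the MSE. One further exponential bound covers boundary points. The squared error is truncated at an arbitrary fixed level, or left untruncated under a weak moment condition. For the MSE conditional on the design, we obtain the published remainder for exactly those power-law bandwidths for which it is generally valid. These include every choice with $h_1$ of order $n^{-1/5}$. For the remaining bandwidths we give counterexamples and a corrected remainder.

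KEY WORDS: Berry–Esseen inequality; Boundary point; Conditional quantile; Kernel estimator; Local linear regression; Negative weights.

## 1. INTRODUCTION

A conditional quantile $q_p(x)$ of a response $Y$ given $X=x$ can be estimated by smoothing the conditional distribution function and solving for the level $p$. Yu and Jones (1998) did this with a local linear fit of bandwidth $h_1$ in $x$ and a second kernel of bandwidth $h_2$ in $y$. Their Theorem 1 gives the MSE of the resulting estimator $\tilde q_p(x)$, including a variance reduction of order $h_2/(nh_1)$. Their Theorem 2 is its boundary counterpart.

Their proof applies the mean value theorem to the estimated distribution function. This produces a ratio, whose numerator is handled by theorems of Fan (1993) and Fan and Gijbels (1995). The denominator is a conditional density estimator at a random point, and its consistency is referred to Samanta (1989) and Fan (1993). The denominator is the hard part. Its consistency needs $nh_1h_2\to\infty$, which the theorems do not assume. Moreover, convergence in probability controls neither the second moment of the ratio nor a correction of relative size $h_2$.

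Our aim is to do without the denominator. We compare the event $\{\tilde q_p(x)\le t\}$ with an event concerning the estimated distribution function at the single nonrandom point $t$. The proof of Theorem 1 then needs no density estimator, preliminary consistency result, Bahadur representation, or uniform convergence theorem. It uses no result from the smoothing literature.

The ingredients have precedents. Switching events and applying the Berry–Esseen theorem is classical for sample quantiles (Reiss 1974; Serfling 1980, sec. 2.3); see Seoh and Puri (1994) for smoothed sample quantiles. Cai (2002) and Cai and Wang (2008) obtained limit distributions for related conditional quantile estimators whose weights are nonnegative by construction. Closest in aim are Mammen, Van Keilegom, and Yu (2019), who used Edgeworth expansions to approximate the moments of truncated local constant quantile estimators. Hansen (2004) proposed discarding negative local linear weights, and Das and Politis (2017) stressed that they are needed at a boundary. The variance reduction from smoothing in $y$ appears in Azzalini (1981), and the use of a fractional moment to control moments of quantiles appears in Bickel (1967). Our contribution is to make the classical argument work for signed weights and an arbitrary root, accurately enough to retain the $h_2/(nh_1)$ term.

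Section 2.1 defines the estimator, Section 2.2 states the theorems, and Section 2.3 discusses the remainder. The Appendix contains the proofs.

## 2. LOCAL LINEAR DOUBLE-KERNEL SMOOTHING

### 2.1 The Method

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$. Write $g$ for the density of $X$, and $F(y|z)$ and $f(y|z)$ for the distribution function and density of $Y$ given $X=z$. Let $K$ and $W$ be kernels, and let $\Omega$ be the distribution function of $W$. Put

$$u_i=\frac{x-X_i}{h_1},\qquad S_j=\frac1{nh_1}\sum_i u_i^jK(u_i),\qquad \gamma=\frac{S_1}{S_2},\qquad D=S_0-\gamma S_1 .$$

The normalized local linear weights and the distribution function estimator are

$$w_i=\frac{K(u_i)(1-\gamma u_i)}{nh_1D},\qquad \tilde F(t)=\sum_i w_i\xi_i(t),\qquad \xi_i(t)=\Omega\Big(\frac{t-Y_i}{h_2}\Big).\tag{1}$$

Fix $0<p<1$. Because $\tilde F$ is continuous with limits 0 and 1, the equation $\tilde F(t)=p$ has a root. We let $\tilde q_p(x)$ be any measurably chosen root, which covers the selection rule of Yu and Jones. If the weights are undefined, set $\tilde q_p(x)=0$.

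### 2.2 Mean Squared Error

We use the five conditions of Yu and Jones, making explicit the derivatives and kernel regularity that they leave unspecified:

1. For $z$ near $x$ and all $y$, the functions $F(y|z)$, $f(y|z)$, and $g(z)$ have bounded continuous partial derivatives up to order two.
2. The densities $g(z)$ and $f(y|z)$ are bounded, $g(x)>0$, and $f(q_p(x)|x)>0$.
3. The quantile $q_p(x)$ is unique.
4. For $j=1,2$, $h_j=d_jn^{-\beta_j}$ with $d_j>0$ and $0<\beta_j<1$.
5. $K$ and $W$ are bounded symmetric densities, $W$ has finite variance, and $u^4K(u)$ is bounded and integrable.

Condition 5 admits the normal kernel and all bounded symmetric kernels of compact support. Write $F^{ab}(y|z)=\partial_z^a\partial_y^bF(y|z)$, $\mu_2(K)=\int u^2K$, $R(K)=\int K^2$, and $\alpha(W)=\int\Omega(1-\Omega)$.

These conditions do not make the second moment finite. Given the design, $\tilde q_p(x)$ is at least $\min_iY_i$ minus a constant. So its second moment is infinite if, say, $P(Y>t|X)=1/\log t$ for large $t$. We therefore define

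$$\operatorname{MSE}(\tilde q_p(x))=E\big[\min\{(\tilde q_p(x)-q_p(x))^2,L^2\}\,\big|\,X_1,\dots,X_n\big],$$

where $L>0$ is any fixed number. We also allow $L=\infty$, which gives the ordinary conditional MSE, provided that for some $\delta>0$ and $C<\infty$,

$$E(|Y|^\delta\mid X=z)\le C(1+|z|)\quad\text{for all }z.\tag{2}$$

**Theorem 1.** Let $x$ be an interior point. Assume Conditions 1–5, and also (2) if $L=\infty$. Then

$$\begin{aligned}\operatorname{MSE}(\tilde q_p(x))={}&\frac{\{\mu_2(K)h_1^2F^{20}(q_p(x)|x)+\mu_2(W)h_2^2F^{02}(q_p(x)|x)\}^2}{4f^2(q_p(x)|x)}\\&+\frac{R(K)\{p(1-p)-h_2f(q_p(x)|x)\alpha(W)\}}{nh_1g(x)f^2(q_p(x)|x)}+r_n,\end{aligned}\tag{3}$$

where $r_n=o_p(h_1^4+h_2^4)+O_p\{(nh_1)^{-3/2}\}$. In particular,

$$r_n=o_p\{h_1^4+h_2^4+h_2/(nh_1)\}\tag{4}$$

whenever

$$\beta_1<3/11\quad\text{or}\quad\beta_1+2\beta_2<1.\tag{5}$$

For the boundary case, let $g$ have support $[0,1]$, let $K$ have support $[-1,1]$, and take $x=ch_1$ with $0<c<1$. With $\nu_j=\int_{-1}^cu^jK(u)\,du$, put

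$$\alpha_c(K)=\frac{\nu_2^2-\nu_1\nu_3}{\nu_0\nu_2-\nu_1^2},\qquad\beta_c(K)=\frac{\int_{-1}^c(\nu_2-\nu_1u)^2K^2(u)\,du}{(\nu_0\nu_2-\nu_1^2)^2}.$$

(The square on $K$ is missing from the published definition of $\beta_c(K)$.)

**Theorem 2.** In this setting, assume Conditions 1–5 at the point 0, with one-sided derivatives, and also (2) if $L=\infty$. Then $\operatorname{MSE}(\tilde q_p(ch_1))$ equals the right side of (3) with $x$, $\mu_2(K)$, and $R(K)$ replaced by $0$, $\alpha_c(K)$, and $\beta_c(K)$, and with

$$r_n=o_p(h_1^4+h_2^4)+O_p\{n^{-1}+(nh_1)^{-3/2}\log^2n\}.$$

In particular, (4) holds whenever

$$\beta_1<1/4\quad\text{or}\quad\beta_2<\min\{\beta_1,(1-\beta_1)/2\}.\tag{6}$$

If $L<\infty$, both theorems also hold for the unconditional MSE, with $o$ and $O$ in place of $o_p$ and $O_p$. The same is true for $L=\infty$ if $W$ has compact support and $E(Y^2|X=z)$ is bounded.

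### 2.3 Bandwidths and the Remainder

Yu and Jones wrote their expansions with the sign $\simeq$ and a remainder of the order in (4), without (5) or (6). Their linearization has relative error $o_p(1)$, which corresponds to an MSE error of $o_p\{h_1^4+h_2^4+1/(nh_1)\}$. Theorems 1 and 2 attain that accuracy for all bandwidths. If $\simeq$ is instead read as equality, then the restrictions cannot be avoided.

**Proposition 1.** If (5) fails, then there is a model satisfying the conditions of Theorem 1, including (2), for which the conditional MSE does not satisfy (4). The same is true of (6) and Theorem 2, with $c=3/4$.

The reason is that the random design makes the conditional variance fluctuate at order $(nh_1)^{-3/2}$. At a boundary, the slope of $g$ also contributes a term of order $1/n$. For the unconditional MSE outside (5) and (6), we prove the remainders stated in the theorems but do not decide whether (4) holds.

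### 2.4 Conclusion

Under the stated conditions, the formulas of Yu and Jones describe the MSE of the quantile estimator itself, whichever root is selected. When $h_1$ has the usual order $n^{-1/5}$, their remainder is valid at both interior and boundary points for every $h_2$ allowed by Condition 4.

## APPENDIX: PROOF OF THEOREMS

Write $q=q_p(x)$, $\tilde q=\tilde q_p(x)$, $f_p=f(q|x)$, and

$$N=nh_1,\qquad\tau=N^{-1/2},\qquad\rho=h_1^2+h_2^2 .$$

Throughout, $n$ is large and $C$ is a positive constant that may change from line to line.

Besides the Bernstein and Chernoff inequalities, we use the nonuniform Berry–Esseen inequality (Bikelis 1966; see also Chen and Shao 2001). If the $Z_i$ are independent with mean 0 and $\sum EZ_i^2=1$, then, with an absolute constant $C$,

$$\Big|P\Big(\sum Z_i\le z\Big)-\Phi(z)\Big|\le\frac{C\sum E|Z_i|^3}{(1+|z|)^3}\quad\text{for all }z.\tag{A.1}$$

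Here $\Phi$ is the standard normal distribution function, with density $\phi$. By continuity of $\Phi$, the same bound holds for $P(\sum Z_i<z)$.

Let $R_j=N^{-1}\sum u_i^jK^2(u_i)$, and let $\Delta$ be the largest absolute deviation of $S_0,\dots,S_4,R_0,\dots,R_4$ from their means. Each of these sums has independent terms of size $O(1/N)$ and has variance $O(1/N)$. Bernstein's inequality gives

$$P(\Delta>t)\le C\exp\{-N\min(t,t^2)/C\}.$$

Hence $E\Delta^4=O(\tau^4)$, and the event $\mathcal D=\{\Delta\le N^{-1/4}\}$ fails with probability smaller than any power of $1/n$.

Unless stated otherwise, we now condition on a design in $\mathcal D$. All $O$ and $o$ terms are uniform over such designs.

**Lemma 1.** Under the conditions of either theorem,

$$\sum w_i=1,\quad\sum w_iu_i=0,\quad\max|w_i|\le C/N,\quad\sum|w_i|(1+|u_i|^3)\le C.\tag{A.2}$$

At an interior point,

$$\sum w_iu_i^2=\mu_2(K)+o(1),\quad N\sum w_i^2=\frac{R(K)}{g(x)}+O(h_1^2+\Delta),\quad N\sum w_i^2u_i=O(h_1+\Delta),\tag{A.3}$$

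and the total negative weight satisfies

$$\sum\max(-w_i,0)=O(h_1^4+\Delta^4).\tag{A.4}$$

At a boundary point,

$$\sum w_iu_i^2=\alpha_c(K)+o(1),\qquad N\sum w_i^2=\frac{\beta_c(K)}{g(0)}+O(h_1+\Delta).\tag{A.5}$$

*Proof.* The mean of $S_j$ over designs is $\int u^jK(u)g(x-h_1u)\,du$, and similarly for $R_j$. In the interior, symmetry of $K$ shows that $S_0$ and $R_0$ equal $g(x)$ and $g(x)R(K)$ up to $O(h_1^2+\Delta)$. Also, $S_2=g(x)\mu_2(K)+o(1)$, and $S_1$, $R_1$, and $\gamma$ are $O(h_1+\Delta)$. At the boundary, $S_j$ and $R_j$ equal $g(0)\nu_j$ and $g(0)\int_{-1}^cu^jK^2$ up to $O(h_1+\Delta)$, and $\nu_0\nu_2>\nu_1^2$.

In both cases $\gamma$, $1/D$, and all the $S_j$ and $R_j$ are bounded, so (1) gives (A.2). Substitution in

$$\sum w_iu_i^2=\frac{S_2-\gamma S_3}{D},\qquad N\sum w_i^2u_i^j=\frac{R_j-2\gamma R_{j+1}+\gamma^2R_{j+2}}{D^2}$$

gives (A.3) and (A.5). Finally, $\max(\gamma u-1,0)\le(\gamma u)^4$, so the left side of (A.4) is at most $\gamma^4S_4/D$. ∎

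**Lemma 2.** Let $G(t)$ and $s^2(t)$ be the mean and variance of $\tilde F(t)$. Under the conditions of either theorem, with derivatives evaluated at $(q|x)$,

$$G(q)-p=\tfrac12h_1^2F^{20}\sum w_iu_i^2+\tfrac12h_2^2\mu_2(W)F^{02}+o(\rho),\tag{A.6}$$

$$s^2(q)=\{p(1-p)-h_2f_p\alpha(W)\}\sum w_i^2-(1-2p)h_1F^{10}\sum w_i^2u_i+O(\rho\tau^2).\tag{A.7}$$

Moreover, uniformly in $t$,

$$G'(t)=f(t|x)+O(\rho),\qquad s^2(t)=s^2(q)+O(|t-q|\tau^2).\tag{A.8}$$

*Proof.* Let $V$ and $V'$ have density $W$, independently of each other and of the data, and put $M=\max(V,V')$. Then $M$ has distribution function $\Omega^2$ and mean $\frac12E|V-V'|=\alpha(W)$. Therefore

$$E\xi_i(t)=EF(t-h_2V\,|\,x-h_1u_i),\qquad E\xi_i^2(t)=EF(t-h_2M\,|\,x-h_1u_i).\tag{A.9}$$

We expand about $(t|x)$. The usual Taylor remainder bounds hold for all $X_i$, because away from $x$ they follow from the boundedness of $F$ and $f$.

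In $G(t)$, the linear and mixed terms vanish because $EV=0$ and $\sum w_iu_i=0$. At $t=q$, the remainder after the quadratic terms is at most

$$(h_1^2u_i^2+h_2^2V^2)\{\psi(h_1|u_i|)+\psi(h_2|V|)\},$$

where $\psi$ is bounded and tends to 0 at 0. Its expectation, summed against $|w_i|$, is $o(\rho)$ by (A.2) and dominated convergence. This proves (A.6). Expanding $f$ in place of $F$ gives the formula for $G'$.

Expanding (A.9) to first order gives

$$\operatorname{var}\xi_i(q)=p(1-p)-h_2f_p\alpha(W)-(1-2p)F^{10}h_1u_i+O(h_2^2+h_1^2u_i^2).$$

Also, $\operatorname{var}\xi_i(t)$ is uniformly Lipschitz in $t$, because $f$ is bounded. Multiply by $w_i^2$ and sum, using $\sum w_i^2(1+u_i^2)=O(\tau^2)$ from (A.2). ∎

It follows that $\sigma=s(q)/f_p$ has exact order $\tau$, and that

$$G'(t)/f_p=1+O(\rho+|t-q|),\qquad s(t)/s(q)=1+O(|t-q|).\tag{A.10}$$

Fix $0<\eta<L$ so small that both ratios lie in $[3/4,4/3]$ on $I=[q-\eta,q+\eta]$. For $\ell=p+o(1)$, the equation $G(t)=\ell$ then has a unique root $t_\ell$ in $I$. By (A.6) and (A.10), $b=t_p-q$ satisfies

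$$b=-\{G(q)-p\}/f_p+O(\rho^2).\tag{A.11}$$

**Lemma 3.** Under the conditions of either theorem, suppose that $0\le\epsilon=o(1)$ and that, for all $t\in I$,

$$P\{\tilde F(t)>p+\epsilon\}-C\tau^3\le P(\tilde q\le t)\le P\{\tilde F(t)\ge p-\epsilon\}+C\tau^3.\tag{A.12}$$

Then, with $\omega=\tau+\rho+\epsilon$,

$$\operatorname{MSE}(\tilde q)=b^2+\sigma^2+O(\tau\omega^2+\epsilon\omega).$$

*Proof.* Let $\ell=p\pm\epsilon$, so that $t_\ell-t_p=O(\epsilon)$ and $t_\ell-q=O(\omega)$. For $t\in I$, put

$$z=(t-t_\ell)/\sigma,\qquad z'=\{G(t)-\ell\}/s(t).$$

Then $|t-q|\le C\omega(1+|z|)$. By (A.10), $z'$ lies between $z/2$ and $2z$, and $|z'-z|\le C\omega|z|(1+|z|)$.

Apply (A.1) at $z'$ to $\{G(t)-\tilde F(t)\}/s(t)$. The absolute third moments of its terms sum to at most $\max|w_i|/s(t)=O(\tau)$. Since $|\Phi(z')-\Phi(z)|\le|z'-z|\phi(z/2)$, we obtain

$$|P\{\tilde F(t)\ge\ell\}-\Phi(z)|\le C\omega(1+|z|)^{-3},\tag{A.13}$$

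and likewise for $P\{\tilde F(t)>\ell\}$.

The integral of this bound against $|t-q|\,dt$ is at most $C\omega^2\sigma\int(1+|z|)^{-2}dz=O(\tau\omega^2)$. Moving the center of the normal distribution from $t_\ell$ to $t_p$ costs

$$\int|t-q|\,\Big|\Phi\Big(\frac{t-t_\ell}\sigma\Big)-\Phi\Big(\frac{t-t_p}\sigma\Big)\Big|\,dt=\Big|\int_{t_p}^{t_\ell}E|a+\sigma Z-q|\,da\Big|=O(\epsilon\omega),$$

where $Z$ is standard normal. Thus (A.12) gives

$$\int_I|t-q|\,\big|P(\tilde q\le t)-P(t_p+\sigma Z\le t)\big|\,dt=O(\tau\omega^2+\epsilon\omega).$$

For every random variable $U$,

$$E\min\{(U-q)^2,\eta^2\}=\int_I2(t-q)\{1(t>q)-P(U\le t)\}\,dt .$$

For $U=t_p+\sigma Z$, the left side is $b^2+\sigma^2+O(e^{-N/C})$. This proves the lemma with $\eta$ in place of $L$.

It remains to raise the truncation level. By (A.12) and (A.13) at the endpoints of $I$, $P(\tilde q\notin I)=O(\tau^3)$. This settles every finite $L$.

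For $L=\infty$, let $p_0=\min(p,1-p)$. If $|\tilde q|\ge t>0$, then $\tilde F(\tilde q)=p$ and the monotonicity of each $\xi_i$ imply

$$\sum|w_i|\{\xi_i(-t)+1-\xi_i(t)\}\ge p_0 .$$

The terms are independent and lie in $[0,C/N]$, and their sum has mean

$$m(t)=\sum|w_i|P(|Y_i+h_2V|>t).$$

Chernoff's inequality states that a sum of independent $[0,1]$ variables with total mean $\mu$ is at least $a$ with probability at most $(e\mu/a)^a$. Hence

$$P(|\tilde q|\ge t)\le\{e\,m(t)/p_0\}^{p_0N/C}.\tag{A.14}$$

In (2) we may take $\delta\le2$, and then (A.2) gives $m(t)\le Ct^{-\delta}$. So $P(|\tilde q|\ge t)\le t^{-N/C}$ beyond a fixed point, and that range contributes an exponentially small amount to the MSE. ∎

**Proof of Theorem 1.** Take $\epsilon=\sum\max(-w_i,0)$. Each $\xi_i$ is nondecreasing with values in $[0,1]$, so

$$\tilde F(t)-\tilde F(y)\ge-\epsilon\quad\text{whenever }y\le t.$$

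Thus $\tilde q\le t$ implies $\tilde F(t)\ge p-\epsilon$, and $\tilde q>t$ implies $\tilde F(t)\le p+\epsilon$. This gives (A.12). By (A.4), Lemma 3 applies, with error $o(\rho^2)+O(\tau^3+\Delta^4)$.

By (A.3), (A.6), and (A.11), $b^2$ is the first term of (3) up to $o(\rho^2)$. By (A.3) and (A.7), $\sigma^2$ is the second term up to $O(\tau^2\rho+\tau^2\Delta)$. Since $\tau^2\rho\le\tau^3+\tau\rho^2$, we have on $\mathcal D$

$$r_n=o(\rho^2)+O(\tau^3+\tau^2\Delta+\Delta^4).$$

The last term has mean $O(\tau^3)$ over designs, which gives the stated remainder. Finally, $\beta_1<3/11$ gives $\tau^3=o(h_1^4)$, and $\beta_1+2\beta_2<1$ gives $\tau^3=o(h_2/N)$. ∎

**Proof of Theorem 2.** The negative weights need no longer be small. We verify (A.12) with $\epsilon=N^{-1}\log^2n$ by the exponential argument familiar from Lundberg's ruin bound.

Inequality (A.14) does not use (2). Condition 1 and (A.2) give

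$$m(T)\le C\{P(|Y+h_2V|>T\mid X=0)+h_1\}.$$

So we can fix $T$ such that $P(|\tilde q|\ge T)\le e^{-N/C}$.

Fix $t\in I$. For $|y|\le T$, put $H_i=|\xi_i(t)-\xi_i(y)|\in[0,1]$ and

$$A(y)=\sum w_iH_i=\operatorname{sgn}(t-y)\{\tilde F(t)-\tilde F(y)\}.$$

We have $EH_i\le C|t-y|$. Since $f(\cdot|x)$ is bounded below on a fixed neighborhood of $I$, (A.8) gives $EA(y)\ge|t-y|/C$. Using $e^{-v}\le1-v+v^2$ for $|v|\le1$, we find that for a small fixed $\theta>0$,

$$Ee^{-\theta NA(y)}\le\exp\Big\{-\theta N\,EA(y)+\theta^2N^2\sum w_i^2EH_i\Big\}\le\exp\{N|t-y|(C\theta^2-\theta/C)\}\le1 .$$

Hence $P\{A(y)<-\epsilon/2\}\le\exp(-\frac12\theta\log^2n)$.

The function $A$ has Lipschitz constant at most $C/h_2$. Take a union bound over a grid of $O\{1/(h_2\epsilon)\}$ points, a number polynomial in $n$. It shows that $A\ge-\epsilon$ throughout $[-T,T]$ with probability $1-O(\tau^3)$, uniformly in $t$. Taking $y=\tilde q$ gives (A.12).

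The error in Lemma 3 is now $O\{(\tau^3+\tau\rho^2)\log^2n\}$. Conditions 1 and 2 give $q=q_p(0)+O(h_1)$. Substituting (A.5) in (A.6), (A.7), and (A.11), and noting that $\sum w_i^2u_i=O(\tau^2)$, we obtain on $\mathcal D$

$$r_n=o(\rho^2)+O(\tau^2h_1+\tau^2\Delta+\tau^3\log^2n).$$

Since $\tau^2h_1=1/n$, this gives the stated remainder. Its $O_p$ part is $o_p(h_1^4)$ under the first alternative in (6), and $o_p(h_2/N)$ under the second. ∎

**The unconditional versions.** Average the preceding bounds on $r_n$ over $\mathcal D$. Off $\mathcal D$, the conditional MSE is at most $L^2$ when $L<\infty$. If $W$ has compact support and $E(Y^2|X=z)$ is bounded, it is at most $Cn$, because $|\tilde q|\le\max|Y_i|+C$. In either case the designs outside $\mathcal D$ contribute less than any power of $1/n$. ∎

**Proof of Proposition 1.** Let $Y$ be standard normal and independent of $X$, and let $K$ be uniform on $[-1,1]$. On $[0,1]$, take either $g(z)=1$ or $g(z)=1+z-3z^2/2$. Take $x=1/2$ in the interior case and $c=3/4$ in the boundary case.

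On $\mathcal D$, $\gamma$ tends to $0$ or $-6/13$, respectively, so all weights are nonnegative. Lemma 3 therefore applies with $\epsilon=0$. Because $K^2=K/2$, we have $N\sum w_i^2=1/(2D)$. Hence, on $\mathcal D$,

$$\operatorname{MSE}(\tilde q)=b^2+\frac{\kappa_n}{ND}+O(\tau^3+\tau\rho^2).\tag{A.15}$$

Here $b$ and $\kappa_n$ depend on neither the design nor $g$, and $\kappa_n$ has a positive limit. Apply the central limit theorem to $(S_0,S_1,S_2)$, followed by the delta method. This shows that $(D-D_n)/\tau$ has a nondegenerate normal limit, where

$$D_n=\min_a\int K(u)(1-au)^2g(x-h_1u)\,du .$$

Suppose that (5) fails in the interior case, or that (6) fails with $\beta_1\ge1/3$ in the boundary case. Then $h_1^4+h_2^4+h_2/N=O(\tau^3)$. By (A.15), $\tau^{-3}\operatorname{MSE}(\tilde q)$ is the sum of a nonrandom term, a variable with a nondegenerate normal limit, and a term bounded by a fixed constant on $\mathcal D$. A normal law has unbounded support, so this sum cannot be within $o_p(1)$ of any nonrandom sequence. Thus (4) fails.

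The remaining boundary case is $1/4\le\beta_1<1/3$ with $\beta_2\ge\beta_1$. Here $h_1^4+h_2^4+h_2/N=O(1/n)$ and $\tau^3=o(1/n)$. The two choices of $g$ have the same value at 0, so they give the same main terms in Theorem 2. But their values at $x-h_1u$ differ by $h_1(c-u)+O(h_1^2)$ for $-1\le u\le c$, so their values of $D_n$ differ by exact order $h_1$. By (A.15), their MSEs differ by exact order $h_1/N=1/n$. Hence (4) fails for at least one of them. ∎
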